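# Median Regression from Label Proportions and a Few Covariate-shifted Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covariate-shifted hybrid learning from label proportions (LLP), the learner receives $m$ random bags of $k$ target instances, each marked only with its average label, and $n$ individually labeled source instances. We ask whether the two samples can achieve together what neither comes close to alone. For regression under the absolute loss with a known density ratio they can, and we determine the minimax excess risk. Our bounds match up to constants for every fixed $k\ge2$, and up to $O(\log k)$ in general. For a class of $2^p$ regressors, excess risk $\epsilon$ requires $e^{\Omega(1/\epsilon)}$ bags alone, or $\Omega(p/\epsilon^2)$ source labels alone. Yet $p\,(C/\epsilon)^{2k}$ bags suffice together with $O(1/\epsilon^2)$ source labels, a number independent of $p$. The reason is that, at each frequency, the bags determine the characteristic functions of all residuals up to one common $k$-th root of unity, and the source only has to supply that root. We also show that the source can be useless if the density ratio is unknown, and that a source which is itself bagged gives a polynomial rate exactly when the two bag sizes are coprime.

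## 1 Introduction

In learning from label proportions (LLP), the training instances arrive in *bags*, and only the average label of each bag is disclosed. The learner must nevertheless predict the labels of single instances. Such data arises when individual outcomes are private, as in advertising measurement, or costly to obtain, as in pooled assays.

Often some individual labels survive, for example from users who opt in, and these users need not resemble the rest. Singh et al. (2024) formalized this as *covariate-shifted hybrid LLP*. The learner has bags from a target distribution and labeled instances from a source distribution with the same conditional label law. They studied real-valued regression under the mean squared error (mse), proved a bag-to-instance generalization bound, and proposed a loss that combines the two samples.

Their model raises a basic question. **Can the two samples together be far more valuable than the better of the two, even when the source covers the target well?** The mse is not the place to look. Up to a term that does not involve the regressor, it is affine in the label, and so the bags already give polynomial rates by themselves. However, the real-valued labels of Singh et al. are prices, incomes and sale amounts. For such quantities one often wants a median or another quantile, and this depends on the shape of the label distribution, which averaging blurs.

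The main contribution of this paper is the minimax rate of hybrid LLP under the absolute loss. The bags alone converge only logarithmically, even for bags of size two and a class of two regressors. Adding a source sample that is far too small to learn from makes the rate polynomial. Up to logarithmic factors, and for bounded shift, the rate becomes
$$(p/m)^{1/(2k)}+n^{-1/2}\qquad(n\le p),$$
where $2^p$ is the size of the class. The complexity of the class is thus paid for entirely by the bags. The main new device is an *anchor*: one regressor per frequency, selected using the bags, which is the only regressor ever evaluated on the source. The precise statements are in Section 3.1. The paper is theoretical and reports no experiments.

## 2 Previous Related Work

*Learning from Label Proportions (LLP).* Yu et al. (2014) gave generalization bounds for predicting bag proportions. Instance-level guarantees for random bags were proved by Busa-Fekete et al. (2023) and Li et al. (2024). They were sharpened by Busa-Fekete et al. (2025) for the square loss, and by Applebaum et al. (2025) for general losses on binary and multi-class labels. Wang et al. (2020) estimate a conditional mean from pooled responses. These results concern finitely many labels or conditional means, and do not cover the absolute loss on real labels.

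*Domain Adaptation.* Ardehaly and Culotta (2016) and Li and Culotta (2023) adapt from source bags to an unlabeled target. Singh et al. (2024) introduced the hybrid model, but gave no lower bounds on its minimax risk. With ordinary labels in both domains, the minimax rate is often the better of the two single-sample rates (Hanneke and Kpotufe, 2019; Pathak et al., 2022). Zhou and Yang (2025) and Zamolodtchikov (2026) identify faster rates under unbounded density ratios, where the two samples help in different regions. The gain proved here occurs even without any shift. Our second-moment condition on the density ratio is that of Cortes et al. (2010). Our argument for unknown ratios follows the no-collision idea of Ben-David and Urner (2012).

*Grouped Data.* Linton and Whang (2002), Meister (2007) and Duval and Kappus (2017) estimate a distribution from $k$-fold sums by taking a $k$-th root of the characteristic function. The exponent $1/(2k)$ appears in this literature, which assumes that the characteristic function has no zeros. Meister showed that identifiability can fail otherwise, for even $k$. We make no such assumption, and we need guarantees that are uniform over a class of regressors. Designs mixing pooled and unpooled specimens are used in biostatistics (Schisterman et al., 2011).

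*Related Ideas.* The closest conceptual precedent is due to Castelli and Cover (1995): unlabeled data identifies a mixture up to the names of its components, and a few labels then fix the names. We also use polynomial approximation as in Lepski et al. (1999), and oscillating perturbations of the kind common in deconvolution lower bounds (Fan, 1991).

## 3 Preliminaries

The source and target distributions $\mathcal D_S,\mathcal D_T$ live on $\mathbb R^d\times[0,1]$ and share the conditional law of $y$ given $\mathbf x$. Let $w(\mathbf x)$ be the density of the target marginal with respect to the source marginal. We assume that $\mathbb E_S[w^2]\le\beta$ and, unless stated otherwise, that $w$ is known. The source sample consists of $n\ge0$ iid examples $(\mathbf x'_r,y'_r)$ from $\mathcal D_S$. Its *effective size* is $N:=n/\beta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

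*Target Training Bags.* We use the random bags of Singh et al. (2024). A bag $B$ consists of $k\ge2$ iid examples from $\mathcal D_T$. The learner sees their feature-vectors $\mathbf x_1,\dots,\mathbf x_k$ and the bag-label $y_B=(y_1+\dots+y_k)/k$. There are $m\ge0$ independent bags, independent of the source sample.

*Losses and Function Classes.* Let $\mathcal F$ be a class of at most $2^p$ regressors $h:\mathbb R^d\to[0,1]$, where $p\ge1$ is an integer. Write $\varepsilon(h):=\mathbb E_T|y-h(\mathbf x)|$. The minimax excess risk is
$$\mathcal R:=\sup_{\mathcal F,w}\ \inf_{\hat h}\ \sup_{\mathcal D_S,\mathcal D_T}\Big(\mathbb E\,\varepsilon(\hat h)-\min_{h\in\mathcal F}\varepsilon(h)\Big).$$
The learner may be randomized, and its output $\hat h$ need not belong to $\mathcal F$.

*Residual Spectra.* For $j\in\mathbb Z$ put
$$t_j:=\frac{\pi j}2,\qquad \gamma_j:=\frac1{1+j^2},\qquad \theta_j(h):=\mathbb E_T\,e^{\mathrm it_j(y-h(\mathbf x))}.$$
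By Lemma A.2, $\varepsilon(h)=\sum_jc_j\theta_j(h)$ for fixed coefficients with $|c_j|\le C\gamma_j$.

### 3.1 Our Contributions

Averaging over a bag gives access to $\theta_j(h)^k$, which leaves $k$ candidates for $\theta_j(h)$. Resolving this separately for each $h$ would require a source sample that grows with $p$. Our first result shows that a single resolution serves the whole class.

**Lemma 3.1.** *Let $m\ge1$ and $j\in\mathbb Z$. From the bags alone one can compute an anchor $g_j\in\mathcal F$ and complex numbers $\hat r_j(h)$, $h\in\mathcal F$, of modulus at most $2$, such that*
$$\mathbb E\max_{h\in\mathcal F}\big|\theta_j(h)-\hat r_j(h)\,\theta_j(g_j)\big|\le C(p/m)^{1/(2k)}.$$

The proof is in Section 4. The remaining unknown $\theta_j(g_j)$ is a single expectation, which the source estimates at a rate free of $p$. To state the resulting bound, define
$$a:=\min\Big\{\sqrt{\tfrac{p}{N+p}},\ \big(\tfrac pm\big)^{1/(2k)}\Big\},\qquad b:=\frac1{\sqrt{N+1}},\qquad \Lambda_q:=\ln\Big(k+\frac m{N+q}\Big),$$
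where $p/0=\infty$, and
$$\Phi:=\frac a{\Lambda_p}+\frac b{\Lambda_1}.\tag{1}$$

**Theorem 3.2.** *For all $n,m\ge0$, $k\ge2$ and $p,\beta\ge1$, we have $\mathcal R\le C\,\Phi\ln k$. The bound is attained by a learner with output in $\mathcal F$. It also holds for every loss $\ell(y-h(\mathbf x))$ with $\ell$ convex and $1$-Lipschitz, including all quantile losses.*

**Theorem 3.3.** *For the same range of parameters, $\mathcal R\ge c\,\Phi$. This holds even if both marginals are known, $w\le\beta$, and $\mathcal F$ contains the conditional median.*

Hence $\mathcal R=\Theta(\Phi)$ for each fixed bag size, including the logarithmic factors. The first term of (1) is the cost of choosing among $2^p$ regressors, and either sample can pay it. The second term is the cost of the root of unity, and the bags reduce it only logarithmically. The theorems are proved in Sections 5 and 6. Appendix B extends them to classes of pseudo-dimension $p$, with an extra factor $\sqrt{\ln(k\ln(k+m))}$ in the upper bound.

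An approximation of $w$ is enough for Theorem 3.2 (see the end of Section 5). Some knowledge of $w$ is necessary, however.

**Proposition 3.4.** *Let $\Phi_0$ be the value of $\Phi$ at $n=0$. If the learner is told only that $w\le2$, then for every $n$ the minimax excess risk lies between $c\,\Phi_0$ and $C\,\Phi_0\ln k$.*

Finally, the source labels do not have to be individual. What matters is that $1$ is coprime to $k$.

**Proposition 3.5.** *Suppose the source is given as $n\ge1$ random bags of size $k'\ge2$, and let $m\ge1$.*

1. *If $\gcd(k,k')=1$, the minimax excess risk is at most $Ckk'\big((p/m)^{1/(2k)}+\sqrt\beta\,n^{-1/(2k')}\big)$.*
2. *If $\gcd(k,k')>1$, it is at least $c/\ln(mk^2+nk'^2)$, even for $p=1$ and $\mathcal D_S=\mathcal D_T$.*

The two propositions are proved in Appendices C and D.

## 4 Proof of Lemma 3.1

Fix $j$ and drop it from the notation. For $h,g\in\mathcal F$, evaluate $h$ on one member of a bag and $g$ on the others. Since the members are independent,
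$$\Theta(h,g):=\mathbb E\exp\Big(\mathrm it\Big(ky_B-h(\mathbf x_1)-\sum_{r=2}^kg(\mathbf x_r)\Big)\Big)=\theta(h)\,\theta(g)^{k-1}.$$
Let $\hat\Theta$ be the corresponding average over the $m$ bags, and let $\eta:=\max_{h,g}|\hat\Theta(h,g)-\Theta(h,g)|$. Lemma A.1 gives $\mathbb E\eta\le C\sqrt{p/m}$.

The anchor $g$ is a maximizer of $|\hat\Theta(g,g)|$. Let $\hat r(h)$ be the projection of $\hat\Theta(h,g)/\hat\Theta(g,g)$ onto the disc of radius $2$, and let it be $0$ if the denominator vanishes. We claim that
$$\max_h|\theta(h)-\hat r(h)\theta(g)|\le6\,\eta^{1/k}.\tag{2}$$
The lemma then follows from Jensen's inequality.

Put $M:=\max_h|\theta(h)|$. If $M^k\le4\eta$, the left side of (2) is at most $3M\le6\eta^{1/k}$. Otherwise, the choice of $g$ gives
$$|\hat\Theta(g,g)|\ge M^k-\eta\ge\tfrac34M^k,\qquad|\theta(g)|^k\ge M^k-2\eta\ge\tfrac12M^k.$$
Hence $r:=\theta(h)/\theta(g)$ satisfies $|r|\le2$. Since $\Theta(h,g)=r\,\Theta(g,g)$, we have $|\hat\Theta(h,g)-r\hat\Theta(g,g)|\le3\eta$. Projection does not increase the distance to $r$, so $|\hat r(h)-r|\le4\eta/M^k$. Multiplying by $|\theta(g)|\le M$ bounds the left side of (2) by $4\eta/M^{k-1}\le4\eta^{1/k}$. This proves Lemma 3.1. ∎

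## 5 Proof of Theorem 3.2

Lemma 3.1 and importance weighting already give the bound $C(a+b)$. The logarithmic gain comes from the low frequencies. A real exponential moment is positive, so its $k$-th root is unambiguous, and a low frequency is well approximated by a combination of real exponentials. We use this observation twice, first for the anchors and then for the whole class.

Throughout, every estimate of a number $\theta_j(h)$ is projected onto the unit disc, which cannot increase its error. The *error* of an estimate $\tilde\theta_j$ on a class $\mathcal G$ means $\mathbb E\max_{h\in\mathcal G}|\tilde\theta_j(h)-\theta_j(h)|$.

**Sharpening the low frequencies.**

**Lemma 5.1.** *Let $\mathcal G$ be a fixed class of at most $2^q$ regressors, $q\ge1$. Let $\tilde\theta_l$, $l\in\mathbb Z$, be estimates with errors $e_l$ on $\mathcal G$. Let $J\ge1$ be an integer and $|j|\le J/50$. From these estimates and $m'\ge1$ bags, possibly dependent on them, one can compute an estimate of $\theta_j$ whose error on $\mathcal G$ is at most*
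$$C\Big(k^{4J}\sqrt{q/m'}+e^{-J/3}\sum_l\gamma_le_l\Big).$$

*Proof.* Put $t=t_j$ and $\lambda=1/(10k)$, so that $9|t|\le0.3J$ and $6\lambda\le0.3$. The function $F(v):=\exp(\mathrm it\lambda^{-1}\log(1+v))$ is holomorphic for $|v|<1$. For $|v|\le6\lambda$ we have $|\log(1+v)|\le9\lambda$. Thus the Taylor coefficients of $F$ satisfy $|F_s|\le e^{0.3J}(6\lambda)^{-s}$.

For complex $|u|\le2$, the point $v=e^{\lambda u}-1$ satisfies $|v|\le3\lambda$ and $F(v)=e^{\mathrm itu}$. Truncating the Taylor series at degree $J$ and expanding the powers of $v$ gives
$$e^{\mathrm itu}=\sum_{r=0}^J\alpha_re^{r\lambda u}+\rho(u),$$
where
$$\sum_r|\alpha_r|\le\sum_{s\le J}2^s|F_s|\le2e^{0.3J}(10k/3)^J,\qquad\sup_{|u|\le2}|\rho(u)|\le e^{0.3J}2^{-J}\le e^{-J/3}.$$
By Cauchy's estimates, $|\rho'|$ and $|\rho''|$ are at most $2e^{-J/3}$ on $[-1,1]$. Lemma A.2 therefore gives $\rho(u)=\sum_ld_le^{\mathrm it_lu}$ on $[-1,1]$, with $|d_l|\le Ce^{-J/3}\gamma_l$. Setting $M_r(h):=\mathbb E_Te^{r\lambda(y-h(\mathbf x))}$, we obtain
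$$\theta_j(h)=\sum_{r=0}^J\alpha_rM_r(h)+\sum_ld_l\theta_l(h).\tag{3}$$

Let $h_B$ be the average prediction of $h$ on a bag $B$. Then $\mathbb E\,e^{r(y_B-h_B)/10}=M_r(h)^k$, and the variable being averaged lies in $[e^{-J/10},e^{J/10}]$. On this interval the map $z\mapsto z^{1/k}$ is $e^{J/10}$-Lipschitz. Let $\hat M_r(h)$ be the positive $k$-th root of the empirical average. By Lemma A.1,
$$\mathbb E\max_{h\in\mathcal G}|\hat M_r(h)-M_r(h)|\le Ce^{J/5}\sqrt{q/m'}.$$
Now substitute $\hat M_r$ and $\tilde\theta_l$ in (3), and use $e^{1/2}\cdot10k/3\le k^4$. ∎

For $q\in\{1,p\}$, let $J_q$ be the largest integer $J\ge1$ with $k^{32J}\le m/(N+q)$. Let $J_q=0$ if there is none. Then
$$\Lambda_q\le33(J_q+1)\ln k.\tag{4}$$
If $J_q\ge1$, then $m\ge N+q$, and so
$$k^{8J_q}\sqrt{\frac qm}\le\Big(\frac m{N+q}\Big)^{1/4}\sqrt{\frac qm}\le\min\Big\{\sqrt{\frac q{N+q}},\Big(\frac qm\Big)^{1/4}\Big\}.$$
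Since $k\ge2$, it follows that whenever the corresponding $J_q$ is positive,
$$k^{4J_1}\sqrt{1/m}\le e^{-J_1/3}\,b,\qquad k^{4J_p}\sqrt{p/m}\le e^{-J_p/3}\,a.\tag{5}$$
We also use $\sum_j\gamma_j\le C$ and $\sum_{|j|>J/50}\gamma_j\le C/(J+1)$.

**Source estimates.** Define
$$\theta_j^S(h):=\frac1n\sum_{r=1}^nw(\mathbf x'_r)\,e^{\mathrm it_j(y'_r-h(\mathbf x'_r))},$$
with $\theta_j^S=0$ if $n=0$. The conditional label laws agree, so this is unbiased before projection when $n\ge1$. By Lemma A.1, its error on any fixed class of at most $2^q$ regressors is at most
$$C\min\{1,\sqrt{q/N}\}\le C'\sqrt{q/(N+q)}.\tag{6}$$

**Preliminary estimates for $\mathcal F$.** We construct estimates $\tilde\theta_j$ whose errors on $\mathcal F$ satisfy
$$e_j\le Ca+\sigma_j,\qquad\text{where }\sum_j\gamma_j\sigma_j\le\frac{Cb}{J_1+1}.\tag{7}$$
If $a=\sqrt{p/(N+p)}$, take $\tilde\theta_j=\theta_j^S$ and $\sigma_j=0$.

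Otherwise $m>p\ge1$, and we can split the bags into two parts $\mathcal B_1,\mathcal B_2$ of size at least $m/3$ each. Apply Lemma 3.1 to $\mathcal B_1$ to obtain $g_j$ and $\hat r_j$. Then condition on $\mathcal B_1$, so that each anchor is a fixed function.

By (6), the estimate $\theta_l^S(g_j)$ has error at most $Cb$ for every $l$. Define an estimate $\hat s_j$ of $\theta_j(g_j)$ as follows.

- If $J_1\ge1$ and $|j|\le J_1/50$, apply Lemma 5.1 with $\mathcal G=\{g_j\}$, $q=1$, $J=J_1$, the source estimates and the bags $\mathcal B_2$. By (5), the error is at most $Ce^{-J_1/3}b$.
- In all other cases let $\hat s_j=\theta_j^S(g_j)$, which has error at most $Cb$.

Put $\tilde\theta_j(h):=\hat r_j(h)\hat s_j$ and $\sigma_j:=2\,\mathbb E|\hat s_j-\theta_j(g_j)|$. Lemma 3.1 and the bound $|\hat r_j|\le2$ give the first part of (7). Summing the two cases against $\gamma_j$ gives the second.

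**The learner.** If $J_p\ge1$ and $|j|\le J_p/50$, let $\hat\theta_j$ be obtained from Lemma 5.1 with $\mathcal G=\mathcal F$, $J=J_p$, the estimates $\tilde\theta_l$ and all the bags. By (5) and (7), its error is at most
$$Ce^{-J_p/3}\Big(a+\frac b{J_1+1}\Big).$$
In all other cases let $\hat\theta_j=\tilde\theta_j$. Summing over $j$ and using (4),
$$\sum_j\gamma_j\,\mathbb E\max_{h\in\mathcal F}|\hat\theta_j(h)-\theta_j(h)|\le C\Big(\frac a{J_p+1}+\frac b{J_1+1}\Big)\le C'\,\Phi\ln k.\tag{8}$$

Let $\ell$ be convex and $1$-Lipschitz, and assume without loss of generality that $\ell(0)=0$. By Lemma A.2, $\mathbb E_T\,\ell(y-h(\mathbf x))=\sum_jc_j\theta_j(h)$ with $|c_j|\le C\gamma_j$. The learner outputs
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal F}\ \operatorname{Re}\sum_jc_j\hat\theta_j(h).$$
Its excess risk is at most twice the uniform error of this objective, which (8) bounds in expectation. This proves Theorem 3.2. ∎

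**Approximate weights.** Suppose the learner uses a fixed function $\hat w$ with $\mathbb E_S[\hat w^2]\le\beta$ and $\mathbb E_S|\hat w-w|\le\nu$. The only change is an added $\nu$ in (6). The excess risk is therefore at most $C(\Phi\ln k+\nu)$.

## 6 Proof of Theorem 3.3

We construct label distributions $\mu_z$ indexed by a complex number $z$. The sign of $\operatorname{Im}z$ determines the median. The law of a bag-label, on the other hand, depends on the parameters of the members only through their product, up to an exponentially small error. Independent signs at $p$ points then give the first term of (1). Multiplying every parameter by a $k$-th root of unity gives the second.

For mass functions $P,P'$, write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use three standard facts (Tsybakov, 2009, Section 2.4). The quantity $H^2$ is subadditive over products, it is at most $\Delta(P,P'):=\sum(P-P')^2/(P+P')$, and the total variation distance is at most $H$.

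**The base distribution.** Fix an integer $L\ge1$. For $s\in\mathbb Z$ let
$$K(s):=\Big(\frac{\sin(\pi s/12)}{\pi s/12}\Big)^2=\int_{-1}^1(1-|v|)\,e^{\mathrm i\pi vs/6}\,dv.$$
Then $K(0)=1$ and, by Poisson summation, $\sum_sK(s)=12$. Define a symmetric probability mass function on $\{-L,\dots,L\}$ by
$$\phi_0(s):=W^{-1}K(s)\binom{2L}{L+s}4^{-L},$$
where $W$ is the normalizing constant. With $b_L:=\binom{2L}L4^{-L}\ge1/(2L+1)$, we have $b_L\le W\le12b_L$. Hence $\phi_0(0)\ge1/12$.

The Fourier transform of $\phi_0$ is
$$\hat\phi_0(\xi)=W^{-1}\int_{-1}^1(1-|v|)\cos^{2L}\Big(\frac{\xi+\pi v/6}2\Big)dv.$$
Since $\cos^2(\pi/12)\le e^{-1/15}$,
$$|\hat\phi_0(\xi)|\le(2L+1)e^{-L/15}\qquad\text{whenever }\operatorname{dist}(\xi,2\pi\mathbb Z)\ge\pi/3.\tag{9}$$

Put $\phi_1:=\phi_0*\mathrm{Unif}\{-\frac12,\frac12\}$ and $f:=\phi_1*\mathrm{Unif}\{-1,0,1\}$. Then $f$ is symmetric and is supported on the points $u\in\mathbb Z+\frac12$ with $|u|\le L+\frac32$. Moreover, $\phi_1(\frac12)\ge\frac1{24}$ and $f(\frac12)\ge\frac23\phi_1(\frac12)$.

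Let $\chi(u):=e^{-2\pi\mathrm iu/3}$. The sum of $\chi$ over any three consecutive points is zero, so $\sum_uf(u)\chi(u)=0$. If we sum over $u>0$ only, then just the triples centered at $\pm\frac12$ contribute:
$$\sum_{u>0}f(u)\chi(u)=\frac{\phi_1(1/2)}3\Big(\chi(\tfrac12)-\chi(-\tfrac12)\Big)=-\mathrm i\kappa,\qquad\kappa:=\frac{\phi_1(1/2)}{\sqrt3}\ge\frac1{42}.$$

**The label distributions.** For $|z|\le\frac14$ define
$$\mu_z:=f\cdot(1+z\chi+\bar z\bar\chi).$$
This is a probability mass function with $\mu_z\ge f/2$ and $\mu_z(u>0)=\frac12+2\kappa\operatorname{Im}z$. We turn a draw $u\sim\mu_z$ into the label $y=\frac12+u/(2L+3)\in[0,1]$.

Suppose $\operatorname{Im}z>0$. Then $\mu_z(\frac12)\ge\phi_1(\frac12)/3>\kappa/2\ge2\kappa\operatorname{Im}z$, so the median of $u$ is $\frac12$. The function $v\mapsto\mathbb E|u-v|$ is convex, and its value at $0$ exceeds its minimum by
$$\tfrac12\big(\mu_z(u>0)-\mu_z(u<0)\big)=2\kappa\operatorname{Im}z.$$
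The case $\operatorname{Im}z<0$ is symmetric. Call a predicted label $\hat y$ *wrong* if $(\hat y-\frac12)\operatorname{Im}z\le0$. We have shown that
$$\text{a wrong prediction has excess loss at least }\frac{2\kappa|\operatorname{Im}z|}{2L+3}.\tag{10}$$

**What a bag reveals.** Put $\delta_L:=(4L+7)(2L+1)e^{-L/15}\le Ce^{-L/20}$.

**Lemma 6.1.** *Let $z_1,\dots,z_k$ and $z'_1,\dots,z'_k$ have modulus at most $\tau\le\frac14$, and let $Z$ and $Z'$ be their respective products. Put $Q=\mu_{z_1}*\dots*\mu_{z_k}$ and $Q'=\mu_{z'_1}*\dots*\mu_{z'_k}$. Then*
$$H^2(Q,Q')\le2^{k+1}|Z-Z'|^2+96k^2\tau^2\delta_L,\qquad H^2(\mu_{z_1},\mu_{z'_1})\le16\tau^2.$$

*Proof.* The second bound follows from $|\mu_{z_1}-\mu_{z'_1}|\le4\tau f$ and $\mu_{z_1}+\mu_{z'_1}\ge f$.

For the first, let $f_\sigma:=f\chi^\sigma$ for $\sigma\in\{-1,0,1\}$. Each $f_\sigma$ has $\ell_1$-norm $1$, and $|\hat f_\sigma(\xi)|\le|\hat\phi_0(\xi-2\pi\sigma/3)|$. If $\sigma\ne\sigma'$, the two shifted frequencies are $2\pi/3$ apart modulo $2\pi$, so (9) applies to at least one of them. Fourier inversion then bounds every value of $f_\sigma*f_{\sigma'}$ by $(2L+1)e^{-L/15}$. This function is supported on $4L+7$ integers, so
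$$\|f_\sigma*f_{\sigma'}\|_1\le\delta_L\qquad(\sigma\ne\sigma').$$

Let $Z_r=z_1\cdots z_r$ and $V_r:=f_0^{*r}+Z_rf_1^{*r}+\bar Z_rf_{-1}^{*r}$, so that $V_1=\mu_{z_1}$. The difference $V_r*\mu_{z_{r+1}}-V_{r+1}$ consists of six terms $f_\sigma^{*r}*f_{\sigma'}$ with $\sigma\ne\sigma'$. Each has a coefficient of modulus at most $\tau$. Convolution with a probability distribution does not increase the $\ell_1$-norm, so induction gives $\|Q-V_k\|_1\le6k\tau\delta_L$. The same holds for $Q'$. Since $f_\sigma^{*k}=f^{*k}\chi^\sigma$, we can write
$$Q-Q'=A+E,\qquad|A|\le2|Z-Z'|\,f^{*k},\qquad\|E\|_1\le12k\tau\delta_L.$$

Both $Q$ and $Q'$ lie between $(1-2\tau)^kf^{*k}$ and $(1+2\tau)^kf^{*k}$. Therefore
$$\Delta_A:=\sum\frac{A^2}{Q+Q'}\le2^{k+1}|Z-Z'|^2,\qquad\frac{|Q-Q'|}{Q+Q'}\le\frac k2\ln\frac{1+2\tau}{1-2\tau}\le4k\tau.$$
With $\Delta=\Delta(Q,Q')$, the Cauchy–Schwarz inequality gives
$$\Delta=\sum(A+E)\frac{Q-Q'}{Q+Q'}\le\sqrt{\Delta\,\Delta_A}+48k^2\tau^2\delta_L.$$
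Using $\sqrt{\Delta\,\Delta_A}\le(\Delta+\Delta_A)/2$ completes the proof. ∎

**The hard instances.** Take distinct points $\mathbf v_0,\dots,\mathbf v_p$. The target marginal is uniform on $\mathbf v_1,\dots,\mathbf v_p$. The source marginal gives each of these points mass $1/(\beta p)$ and puts the remaining mass on $\mathbf v_0$. Thus $w\le\beta$ and $\mathbb E_S[w^2]=\beta$.

The label at $\mathbf v_0$ is $\frac12$. For $l\ge1$, the label at $\mathbf v_l$ is drawn using $\mu_{z_l}$, where $|z_l|=\tau$ and $\operatorname{Im}z_l\ne0$. Let $\mathcal F$ consist of the $2^p$ functions with $h(\mathbf v_0)=\frac12$ and $h(\mathbf v_l)=\frac12\pm\frac1{2(2L+3)}$. This class contains the conditional median, so the excess loss at every point is nonnegative.

Let $q\in\{1,p\}$, and consider two parameter vectors that differ in a $1/q$ fraction of their coordinates. Suppose $|Z-Z'|\le\Gamma$ for every possible bag. A source example hits a differing coordinate with probability $1/(\beta q)$, and a bag does so with probability at most $k/q$. The features have the same law under both vectors. By Lemma 6.1, the two laws of the entire data therefore satisfy
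$$H^2\le\frac{16N\tau^2}q+\frac{mk}q\Big(2^{k+1}\Gamma^2+96k^2\tau^2\delta_L\Big).$$

Assume that $\tau\le\frac1{20}\sqrt{q/(N+q)}$, and take $L=\lceil C_0\Lambda_q\rceil$. We have $k^3m/(N+q)\le e^{4\Lambda_q}$ and $\Lambda_q\ge\ln2$. Hence, for a large enough absolute constant $C_0$,
$$H^2\le0.04+\frac{mk\,2^{k+1}\Gamma^2}q+0.1.\tag{11}$$
Suppose that $H^2\le\frac14$, and that $\operatorname{Im}z_l$ has opposite signs under the two vectors. Then the two probabilities of a wrong prediction at $\mathbf v_l$ sum to at least $1-H\ge\frac12$.

**The first term.** Take $q=p$ and $\tau=a/20$. Let $z_l=\pm\mathrm i\tau$ with independent uniform signs. For two vectors that differ in one coordinate, $\Gamma\le2\tau^k$. Since $ma^{2k}\le p$, the middle term of (11) is at most $k2^{k+3}400^{-k}\le0.01$. Averaged over the signs, each prediction is thus wrong with probability at least $\frac14$. By (10), $\mathcal R\ge c\,a/\Lambda_p$.

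**The second term.** Take $q=1$ and $\tau=b/20$. The number $\omega:=e^{2\pi\mathrm i\lfloor k/2\rfloor/k}$ satisfies $\omega^k=1$ and $\operatorname{Re}\omega\le-\frac12$. With probability $\frac12$ let every $z_l$ equal $\mathrm i\tau$, and otherwise let every $z_l$ equal $\mathrm i\tau\omega$. Now $\Gamma=0$, while the imaginary parts are $\tau$ in one case and at most $-\tau/2$ in the other. By (10) and (11), $\mathcal R\ge c\,b/\Lambda_1$.

Averaging the two bounds proves Theorem 3.3. ∎

## 7 Results & Inferences

Theorems 3.2 and 3.3 have the following consequences for a small excess risk $\epsilon$.

1. **The two samples are complementary.** Without a source, $e^{\Omega(1/\epsilon)}-k$ bags are necessary, even for $p=1$. Without bags, $\Omega(\beta p/\epsilon^2)$ source labels are necessary. Since $\Lambda_q\ge\ln k$, we have $\mathcal R\le C(a+b)$. Hence $n=C\beta/\epsilon^2$ source labels and $m=p(C/\epsilon)^{2k}$ bags suffice together.

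2. **Both of these sizes are needed, up to logarithms.** Put $\epsilon'=C\epsilon\ln(k+m)$. Every learner needs $N+1\ge\epsilon'^{-2}$. It also needs either $N+p\ge p\,\epsilon'^{-2}$ or $m\ge p\,\epsilon'^{-2k}$.

3. **The gain does not rely on complementary coverage.** Take $\beta=1$, $k=2$, $m=p^2$ and $n=\lceil\sqrt p\,\rceil$. The source alone gives excess risk $\Theta(1)$, and the bags alone give $\Theta(1/\ln p)$. Together they give $\Theta(p^{-1/4}/\ln p)$.

4. **A large source is hard to improve on.** If $N\ge p$ and $m\le p(N/p)^k$, the bags improve the source-only rate $\sqrt{p/N}$ by at most a logarithmic factor.

## 8 Conclusion

We determined the minimax excess risk of covariate-shifted hybrid LLP under the absolute loss, for every fixed bag size. The bags carry the information that depends on the size of the class, and the source resolves one root of unity per frequency. A source sample whose size is independent of the class therefore turns a logarithmic rate into a polynomial one. Our bounds leave a factor $\ln k$ undetermined when the bag size grows. Our learner also searches over $\mathcal F$, and we make no claim of computational efficiency for large classes.

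## A Useful Analytical Tools

**Lemma A.1.** *Let $X_1,\dots,X_r$ be iid, and let $q\ge1$. Let $\Psi$ be a family of at most $4^q$ complex functions, each satisfying $|\psi|\le G$ for a common function $G$. Then*
$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1r\sum_{s=1}^r\psi(X_s)-\mathbb E\psi\Big|\le C\sqrt{\frac{q\,\mathbb E[G^2]}r}.$$

*Proof.* Treat real and imaginary parts separately, and symmetrize. Given the sample, each Rademacher sum is sub-Gaussian with variance proxy $\sum_sG(X_s)^2$. The expected maximum is therefore at most $C\sqrt{q\sum_sG(X_s)^2}$. Apply Jensen's inequality and divide by $r$. ∎

**Lemma A.2.** *Let $\rho:[-1,1]\to\mathbb C$ be Lipschitz. Suppose that $\|\rho\|_\infty$, $\|\rho'\|_\infty$ and the total variation of $\rho'$ are all at most $V$. Then $\rho(u)=\sum_jc_je^{\mathrm it_ju}$ on $[-1,1]$, with $|c_j|\le CV\gamma_j$.*

*Proof.* Set $\rho(u)=\rho(2-u)$ on $[1,3]$ and extend with period $4$. The extension is continuous, and its derivative has variation at most $CV$ per period. Two integrations by parts bound its Fourier coefficients by $CV/j^2$ for $j\ne0$. The Fourier series converges absolutely, and hence to $\rho$. ∎

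## B Classes of Bounded Pseudo-Dimension

Let $\mathcal F$ be a countable class of pseudo-dimension at most $p$. We show that the bound of Theorem 3.2 holds after multiplication by $\sqrt{\ln(k\ln(k+m))}$. Theorem 3.3 needs no change, because a class of size $2^p$ has pseudo-dimension at most $p$.

We use Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996).

- For every probability measure $P$ and $\xi\in(0,1)$, the class $\mathcal F$ has an $L_2(P)$-cover of radius $\xi$ and size at most $(C/\xi)^{Cp}$.
- Suppose a family with envelope $G$ has, for all $P$ and $\xi\in(0,1)$, an $L_2(P)$-cover of radius $\xi\|G\|_{L_2(P)}$ and size at most $(A/\xi)^{Cp}$, where $A\ge2$. Then Lemma A.1 holds for it with $q=p\ln A$.

Let $P$ be any measure on bags. By Cauchy–Schwarz, the functions defining $\Theta(h,g)$ and $\Theta(h',g')$ are at $L_2(P)$-distance at most
$$|t_j|\big(\|h-h'\|_{L_2(P_1)}+k\|g-g'\|_{L_2(\bar P)}\big).$$
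Here $P_1$ is the law of the first member, and $\bar P$ is the average law of the others. We may therefore take $A=Ck(2+|j|)$.

The same $A$ works for the source estimates, by covering $\mathcal F$ under the measure proportional to $w^2\,dP$. For the exponential moments in Lemma 5.1 we may take $A=C(2+J)$, and the resulting factor is absorbed by $k^{4J}$. The estimates for the anchors involve a single function and are unchanged. If the maximum in Section 4 is not attained, take a maximizer within $1/m$ and replace $\eta$ by $\eta+1/m$. The final minimizer may be taken within $\Phi$.

Thus (7) becomes $e_j\le Ca\sqrt{\ln(k(2+|j|))}+\sigma_j$. Since
$$\sum_{|j|>J/50}\gamma_j\sqrt{\ln(k(2+|j|))}\le\frac{C\sqrt{\ln(k(J+2))}}{J+1}$$
and $J_p+2\le C\ln(k+m)$, the claim follows as in (8). ∎

## C Proof of Proposition 3.4

The upper bound is Theorem 3.2 with the source discarded.

For the lower bound, take either prior on $(z_1,\dots,z_p)$ from Section 6, with $n=0$. Replace each point $\mathbf v_l$, $l\ge1$, by points $(l,s,e)$ with $s\in\{1,\dots,U\}$ and $e\in\{0,1\}$. Draw a uniformly random function $\pi:\{1,\dots,U\}\to\{0,1\}$.

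The source marginal is uniform on all these points. The target marginal is uniform on those with $e=\pi(s)$, so $w\le2$. The label at $(l,s,e)$ is drawn using $\mu_{z_l}$ if $e=\pi(s)$, and using $\mu_{-z_l}$ otherwise. The regressors in $\mathcal F$ depend only on $l$.

Draw the source sample, the bags and one target test example. Except with probability at most $(n+mk+1)^2/U$, all their $s$-coordinates are distinct. On this event the relevant bits $\pi(s)$ are independent and uniform. Since $(\mu_z+\mu_{-z})/2=f$, the source labels are then iid from $f$ and independent of their features.

Consequently, on this event, the source sample and the $(s,e)$-coordinates of the target examples are independent of $(z_1,\dots,z_p)$ and of all the other target data. A learner for the original problem with $n=0$ can generate them by itself. Losses are bounded once predictions are clipped to $[0,1]$. Hence the lower bounds of Section 6 for $n=0$ hold here, up to an additive $O((n+mk+1)^2/U)$. Let $U\to\infty$. ∎

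## D Proof of Proposition 3.5

**Coprime sizes.** Apply Lemma 3.1 to the target bags. Fix $j$ and write $\theta=\theta_j(g_j)$. The number $Y:=\hat\Theta(g_j,g_j)$ estimates $\theta^k$ within $\eta$, where $\mathbb E\eta\le C\sqrt{p/m}$.

Let $Y'$ be the average, over the source bags $B$, of
$$\Big(\prod_{\mathbf x\in B}w(\mathbf x)\Big)\exp\Big(\mathrm it_j\Big(k'y_B-\sum_{\mathbf x\in B}g_j(\mathbf x)\Big)\Big).$$
Given the anchor, $Y'$ is unbiased for $\theta^{k'}$. Its error $\eta':=|Y'-\theta^{k'}|$ satisfies $\mathbb E\eta'\le\sqrt{\beta^{k'}/n}$.

Let $\hat s$ minimize $|s^k-Y|^{1/k}+|s^{k'}-Y'|^{1/k'}$ over the closed unit disc. Comparing with $s=\theta$ and using the subadditivity of roots,
$$e:=|\hat s^k-\theta^k|^{1/k}+|\hat s^{k'}-\theta^{k'}|^{1/k'}\le2\big(\eta^{1/k}+\eta'^{1/k'}\big).$$
We have $\hat s^k-\theta^k=\prod_{\omega^k=1}(\hat s-\omega\theta)$, and likewise for $k'$. So there are a $k$-th root of unity $\omega$ and a $k'$-th root of unity $\omega'$ with
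$$|\hat s-\omega\theta|+|\hat s-\omega'\theta|\le e.$$
If $\omega=\omega'$, then both equal $1$ by coprimality, and $|\hat s-\theta|\le e$. Otherwise $|\omega-\omega'|\ge4/(kk')$. This gives $|\theta|\le kk'e/4$, and so $|\hat s-\theta|\le e+2|\theta|\le kk'e$.

Now take $\hat\theta_j(h)=\hat r_j(h)\hat s$ and minimize the estimated risk as in Section 5. Lemma 3.1 and Jensen's inequality give the stated bound.

**Sizes with a common divisor.** Let $\omega$ be a root of unity with $\omega^k=\omega^{k'}=1$ and $\operatorname{Re}\omega\le-\frac12$. Use a single feature-vector in both domains, with parameter $z=\mathrm i/4$ or $z=\mathrm i\omega/4$. Lemma 6.1 applies to both bag sizes with $Z=Z'$. The two laws of the data therefore satisfy
$$H^2\le6(mk^2+nk'^2)\,\delta_L.$$
This is at most $\frac14$ for $L=\lceil C\ln(mk^2+nk'^2)\rceil$. The prediction is then wrong with average probability at least $\frac14$, and (10) completes the proof. ∎
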